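\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\alg}{\ensuremath{\mathsf{LatticeFC}}}
\newcommand{\PS}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\NE}{\ensuremath{\mathsf{NEXP}}}
\newcommand{\est}{\mathsf{Est}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Approximating the Log-Count of Skolem Functions with Constraints Between Inputs: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Skolem specification constrains the output of a function at each input separately. Shaw, Juba and Meel gave a SAT-based algorithm for estimating the logarithm of the number of functions that meet such a specification, and proposed extending it to a more general syntax. We study specifications that also relate the outputs at different inputs, as those of inductive invariants, ranking functions and monotone implementations do.

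We give a deterministic algorithm, \alg, for specifications whose constraints are closed under minimum and maximum. It approximates the log-count within a factor $1\pm\varepsilon$ in space polynomial in the size of the specification and in $1/\varepsilon$. For this class, approximating the log-count is \PS-complete, as is deciding whether a single function exists.

We then classify every extension of Skolem specifications by a fixed finite constraint language that contains equality and acts on a fixed-size field of the output. Either \alg{} applies, after the outputs are reordered at each input, and the problem is \PS-complete, or approximation within some constant factor is \NE-hard, even for satisfiable specifications.
\end{abstract}

\section{Introduction}

The number of functions that meet a specification measures how much the specification leaves undecided. Shaw, Juba and Meel~\cite{SJM24} studied this number for Skolem specifications, which require $F(x,f(x))$ at each input $x$. The count can be doubly exponential, so they estimate its logarithm, with relative error $\varepsilon$. Their algorithm rests on a product formula: the outputs at different inputs can be chosen independently, so the log-count is a sum that can be sampled. As a next step they propose counting uninterpreted functions under a more general syntax.

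We take up that problem. A \emph{specification} for $f:\{0,1\}^n\to\{0,1\}^m$ is a formula
\begin{equation}\label{eq:spec}
\Phi \;=\; \forall X\; F\bigl(X,\,f(\theta_1(X)),\dots,f(\theta_r(X))\bigr),
\end{equation}
where $F$ and the terms $\theta_j$ are Boolean circuits. A \emph{model} is a function $f$ that satisfies $\Phi$. The case $r=1$ covers Skolem specifications. The general case covers dependency quantified Boolean formulas (DQBFs), for which the existence of a model is already \NE-complete. The question is therefore which constraints between inputs permit counting without writing out the table of $f$.

Even the simplest constraints raise difficulties. Take $m=1$ and allow only implications $f(x)\to f(x')$. The models are then the down-sets of an exponentially large partial order. Approximately counting down-sets is equivalent to \#BIS, the problem of counting independent sets in a bipartite graph~\cite{DGGJ04}, for which no FPRAS is known. An FPRAS would in any case give only exponential time here. It could also use exponentially many random bits, which cannot be stored in polynomial space. Finally, the log-count can be exponentially smaller than the table, so a small error per table entry is not enough.

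\subsection{Technical Contribution}

Read $m$-bit words as integers. We call $\Phi$ a \emph{lattice specification} if, for every assignment $\sigma$ to $X$, the relation $\{(y_1,\dots,y_r):F(\sigma,y_1,\dots,y_r)\}$ is closed under coordinatewise minimum and maximum. Every specification with $r=1$ has this property.

\begin{theorem}\label{th:lattice}
Given a lattice specification $\Phi$ and $\varepsilon\in(0,1)$, the deterministic algorithm \alg{} decides whether $\Phi$ has a model. If it has, the algorithm returns $\est$ with
\[(1-\varepsilon)\ell\le\est\le(1+\varepsilon)\ell,\]
where $\ell$ is the logarithm of the number of models. It uses space $\mathrm{poly}(|\Phi|,1/\varepsilon)$. For every fixed $\varepsilon\in(0,1)$ this task is \PS-hard, even for satisfiable lattice specifications.
\end{theorem}

Our second result determines how far the algorithm reaches. Fix a finite set $D$ of \emph{labels} and a finite set $\Gamma$ of relations on $D$. Let each output $f(x)$ consist of a label $\lambda(x)\in D$ and an $m$-bit \emph{payload}. A \emph{$\Gamma$-specification} is an arbitrary Skolem specification together with $\Gamma$-constraints on the labels:
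\begin{equation}\label{eq:gspec}
\forall x\,F(x,f(x))\;\wedge\;\bigwedge_{R\in\Gamma}\forall x_1\dots x_{r}\,\Bigl(G_R(x_1,\dots,x_{r})\to R(\lambda(x_1),\dots,\lambda(x_{r}))\Bigr).
\end{equation}
Here $r$ is the arity of $R$, and the circuits $F$ and $G_R$ form the input. The complexity depends on whether $\Gamma$ is \emph{frustrated} (Definition~\ref{def:frus}). Roughly, this means that $\Gamma$ can favour two labels being different without forcing them to be.

\begin{theorem}[Dichotomy]\label{th:dich}
Let $\Gamma$ be a finite set of relations on a finite set $D$ with $|D|\ge2$, and suppose that $\Gamma$ contains equality.
\begin{enumerate}
\item[(a)] If $\Gamma$ is not frustrated, the log-count of a $\Gamma$-specification $\Phi$ can be approximated within $1\pm\varepsilon$ deterministically in space $\mathrm{poly}(|\Phi|,1/\varepsilon)$. The task is \PS-hard for every fixed $\varepsilon\in(0,1)$.
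\item[(b)] If $\Gamma$ is frustrated, there is $\varepsilon_\Gamma>0$ such that approximation within $1\pm\varepsilon_\Gamma$ is \NE-hard.
\end{enumerate}
Both lower bounds hold for specifications that are promised to have a model.
\end{theorem}

The main step is a deterministic reduction from counting to optimization. We express the log-count, up to a factor $1\pm\varepsilon$, as the value of a one-player game against Gaussian noise. The game has polynomially many rounds, but exponentially many independent noise coordinates. For a lattice, its value is monotone in every entry of the covariance matrix of the noise. This lets us generate all the noise from polynomially many random bits. The value can then be read off one maximum matching in an implicitly given graph.

\subsection{Applications}

\paragraph{Inductive invariants.} The invariants that prove a finite transition system safe are the models of the lattice specification
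\[\forall x,x'\;\bigl(\mathit{Init}(x)\to f(x)\bigr)\wedge\bigl(f(x)\to\mathit{Safe}(x)\bigr)\wedge\bigl(\mathit{Step}(x,x')\wedge f(x)\to f(x')\bigr).\]
Approximating their log-count thus has the same complexity as safety checking.

\paragraph{Relational requirements.} Theorem~\ref{th:lattice} covers any Skolem specification conjoined with guarded integer difference constraints $f(x)-f(x')\le c(x,x')$. Examples are monotone implementations, Lipschitz implementations and bounded ranking functions.

\paragraph{Choice of oracle.} A nonzero estimate, rounded to a power of $1+\varepsilon$, is described by $O(\log(|\Phi|/\varepsilon))$ bits. For lattice specifications, that many calls to a QBF oracle therefore suffice in polynomial time. By \PS-hardness, a SAT oracle does not suffice unless the polynomial hierarchy collapses.

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes notation and states the results that we use. Section~\ref{sec:alg} presents and analyses \alg. Section~\ref{sec:dich} proves the dichotomy and all lower bounds. Section~\ref{sec:concl} lists open questions.

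\section{Related Work}\label{sec:related}

The notion of approximation is that of~\cite{SJM24}. Exact counting of Skolem functions was studied by Plank, M\"ohle and Seidl~\cite{PMS23}. Fung et al.~\cite{FCJST25} show that exact counting for DQBFs is \#EXP-complete even with two existential variables, a case in which satisfiability is \PS-complete~\cite{FT23}. We know of no earlier polynomial-space approximation of the log-count of inductive invariants, and of no earlier classification of approximate function counting by constraint language.

For explicitly given instances, multiplicative approximation of the count was classified by Dyer, Goldberg and Jerrum~\cite{DGJ10} for Boolean languages, and by Chen et al.~\cite{CDG15} for languages with all unary weights. Both classifications contain a \#BIS-hard case whose complexity is unresolved. Recently Liu and Yin~\cite{LY26}, working with log-supermodular weights, approximated \#BIS on $N$ vertices in time $\exp(\widetilde O(N^{1/3}))$. In our setting $N$ is itself exponential. We ask for less accuracy, but we need deterministic space polylogarithmic in $N$.

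Estimating counts by randomly perturbed optimization goes back to Barvinok and Samorodnitsky~\cite{BS07}, and Hazan and Jaakkola~\cite{HJ12} use such perturbations to bound partition functions. Our game is a discrete relative of the variational formula of Bou\'e and Dupuis~\cite{BD98}. Its analysis uses the Gaussian observation process that also underlies Eldan's measure decompositions~\cite{Eld20}. The derandomization combines three classical tools: Slepian's comparison in its form for convex supermodular functions~\cite{Sle62,Mul01}, preservation of supermodularity under maximization~\cite{Top78}, and the designs of Nisan and Wigderson~\cite{NW94}.

Frustration is the ``soft self-loop'' obstruction of Kolmogorov and \v{Z}ivn\'y~\cite{KZ13}, whose classification of optimization problems extends that of Takhanov~\cite{Tak10}. The existence of a majority operation, and the idea of reordering each variable's domain, come from that line of work~\cite{CCJ08,Tak10,KZ13,CDG15}. We give direct proofs because we need an ordering rule that can be evaluated in small space.

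\section{Notation and Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. Coordinatewise maximum and minimum are written $\vee$ and $\wedge$. A function $V$ is \emph{supermodular} if $V(x\vee y)+V(x\wedge y)\ge V(x)+V(y)$. A \emph{down-set} of a poset is a subset closed under passing to smaller elements.

\paragraph{Problem Statement.} Given a specification and $\varepsilon\in(0,1)$, report that there is no model, or return a number in $[(1-\varepsilon)\ell,(1+\varepsilon)\ell]$, where $\ell$ is the logarithm of the number of models. Functions with the same table are identified.

Our upper bounds need only that $F$ can be evaluated in polynomial space. In particular they accommodate the convention of~\cite{SJM24} that an input with no valid output contributes a factor $1$: allow the single output $0$ at such inputs. Our lower bounds use plain circuits.

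\paragraph{Illustrative Example.} Consider an $n$-bit counter with initial state $0$, steps $x\to x-1$ for $x>0$, and no unsafe state. Its inductive invariants are the intervals $\{0,\dots,a\}$, so $\ell=n\log 2$. Each nonzero state belongs to some invariants and not to others. Multiplying the numbers of possible outputs at each input would thus give $(2^n-1)\log2$.

\paragraph{Small Space.} An algorithm runs in \emph{small space} if it is deterministic and its work space is polynomial in $1/\varepsilon$ and in the logarithm of the length of its read-only input. A constant number of such algorithms can be composed by recomputing intermediate bits on demand. By Savitch's theorem, every problem in $\mathsf{NL}$, including reachability, is in small space. A small-space algorithm applied to an exponentially long input whose bits are computable in polynomial space runs in polynomial space.

\paragraph{Results Used.} Besides textbook results, we use the following four facts.

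\begin{fact}[\cite{FGT16}]\label{f:match}
A perfect matching of an $N$-vertex bipartite graph can be found, if one exists, by uniform circuits of size $N^{O(\log N)}$ and depth $O(\log^2N)$. Hence, by padding with dummy vertices, a maximum bipartite matching can be found in small space.
\end{fact}

\begin{fact}[\cite{FKK72,Dun70}]\label{f:channel}
Let $a$ be a bounded random vector and $B$ an independent standard Brownian motion. Put $Y_t=ta+B_t$, let $(\mathcal F_t)$ be the filtration of $Y$, and let $\hat a_t=\E[a\mid\mathcal F_t]$. Then $W_t=Y_t-\int_0^t\hat a_s\,ds$ is a standard $(\mathcal F_t)$-Brownian motion. The mutual information between $a$ and $(Y_s)_{s\le t}$ equals $\frac12\int_0^t\E\|a-\hat a_s\|^2\,ds$.
\end{fact}

\begin{fact}[\cite{DK08}]\label{f:maj}
Suppose that a finite constraint language is preserved by a majority operation, that is, a ternary operation that returns the repeated value whenever two arguments agree. Then its satisfiability problem is in $\mathsf{NL}$.
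\end{fact}

\begin{fact}[PCP theorem for \NE~\cite{BFL91,ALMSS98}; see {\cite[Ch.~11]{AB09}}]\label{f:pcp}
There are $\gamma>0$ and a polynomial-time reduction from an \NE-complete language to exponentially large 3-CNFs, each presented by a circuit that computes a clause from its index, with the following property. Yes-instances give satisfiable formulas. No-instances give formulas in which every assignment falsifies at least a $\gamma$ fraction of the clauses.
\end{fact}

\section{Algorithm}\label{sec:alg}

This section proves the following theorem. Together with Lemma~\ref{l:poset}, it gives the upper bound of Theorem~\ref{th:lattice}.

\begin{theorem}\label{th:down}
The logarithm of the number of down-sets of an $N$-element poset can be approximated within $1\pm\varepsilon$ deterministically in space $\mathrm{poly}(\log N,1/\varepsilon)$.
\end{theorem}

\subsection{Core Ideas}

\paragraph{From specifications to chains.} We begin with Birkhoff's representation of distributive lattices, in the form that we need.

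\begin{lemma}\label{l:poset}
Given a lattice specification, one can decide in polynomial space whether it has a model. If it has, one can output, in polynomial work space, a poset $P$ with at most $2^{n+m}$ elements whose down-sets are in bijection with the models.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a set of Boolean vectors closed under $\wedge$ and $\vee$. Consider the implications $\alpha\to\beta$ that hold throughout $\mathcal B$, where $\alpha$ and $\beta$ are coordinates or the constants $\top,\bot$. We claim that they define $\mathcal B$. If $\mathcal B$ is empty, $\top\to\bot$ is one of them. Otherwise, let $z$ satisfy them all. Each $\alpha$ that is true in $z$, including $\top$, is true in some member of $\mathcal B$, since otherwise $\alpha\to\bot$ would hold. Let $b_\alpha\in\mathcal B$ be the meet of these members. If $\beta$ is true in $b_\alpha$, then $\alpha\to\beta$ holds in $\mathcal B$. So $b_\alpha\le z$, and $z=\bigvee_\alpha b_\alpha\in\mathcal B$.

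Encode $f$ by the atoms $[f(x)\ge y]$ for $1\le y<2^m$, subject to $[f(x)\ge y+1]\to[f(x)\ge y]$. This encoding turns minimum and maximum into $\wedge$ and $\vee$. By the claim, each instance of~\eqref{eq:spec} is equivalent to a set of implications between atoms and constants. These can be listed in polynomial space by exhaustive search.

There is a model exactly when $\bot$ is not reachable from $\top$ in the implication graph. In that case delete the atoms that are reachable from $\top$ or that reach $\bot$, since their values are forced. Contract the strongly connected components of the rest, and put $v'\preceq v$ if $v$ reaches $v'$.
\end{proof}

If $P$ is empty, then $\ell=0$. Assume from now on that $N=|P|\ge1$. Partition $P$ into a minimum number of chains $C_1,\dots,C_w$. This takes one maximum matching in the bipartite graph of the strict order, so it can be done in small space. By Dilworth's theorem $P$ has an antichain of size $w$, whose subsets generate distinct down-sets. Hence
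\begin{equation}\label{eq:width}
\ell\ge w\log2\ge w/2\ge 1/2 .
\end{equation}
Encode a down-set $I$ by the vector $a$ with $a_i=|I\cap C_i|$. The set $\cL\subseteq\mathbb Z_{\ge0}^w$ of these vectors is closed under $\vee$ and $\wedge$. Moreover $\log|\cL|=\ell$, and $\|a\|_1\le N$ for all $a\in\cL$.

\paragraph{A game that counts.} Set
\begin{equation}\label{eq:scales}
\kappa=1/\lceil10/\varepsilon\rceil,\qquad s_k=\frac{\kappa}{N}\Bigl(1+\frac\kappa3\Bigr)^{k-1},\qquad T=\min\{k:s_k\ge2N/\kappa\}.
\end{equation}
Then $s_k^2\le(1+\kappa)s_{k-1}^2$ and $T=O(\kappa^{-1}\log(N/\kappa))$.

Let $\nu$ be a distribution on $\mathbb R^w$ with finite first moment. In round $k=1,\dots,T$, the player announces a guess $u_k\in[0,N]^w$ and then sees a fresh sample $g_k\sim\nu$. After the last round the player chooses $a\in\cL$ and receives
\begin{equation}\label{eq:pay}
\sum_{k=1}^T\Bigl(s_k\ip{a}{g_k}-\tfrac12s_k^2\|a-u_k\|^2\Bigr).
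\end{equation}
Its optimal expected payoff is $\val(\nu)=V_0^\nu(0)$, where
\begin{align*}
V^\nu_T(h,u_1,\dots,u_T)&=\max_{a\in\cL}\Bigl(\ip ah-\tfrac12\sum_{k}s_k^2\|a-u_k\|^2\Bigr),\\
V^\nu_{k-1}(h,u_1,\dots,u_{k-1})&=\max_{u_k\in[0,N]^w}\ \E_{g\sim\nu}\,V^\nu_k(h+s_kg,u_1,\dots,u_k).
\end{align*}
These functions are continuous, so the maxima are attained by Borel strategies. Backward induction also shows that the expected payoff is at most $\val(\nu)$ for any random guesses and any random $a\in\cL$, provided that each $g_k$ has law $\nu$ and is independent of $(g_1,\dots,g_{k-1},u_1,\dots,u_k)$.

For a covariance matrix $\Sigma$, write $\val(\Sigma)$ for the value under centred Gaussian noise with that covariance. We will show that $\val(\mathbf I)\approx\ell$, where $\mathbf I$ is the identity, and that small nonnegative correlations hardly change the value.

\subsection{Algorithm Description}

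\paragraph{The noise.} Let $b=\lceil\log_2(N+1)\rceil$, and let $q$ be the least power of $4$ with $q\ge bT/\kappa^2$. For $i\le w$, let $p_i\in\mathbb F_q[z]$ be the polynomial of degree less than $b$ whose coefficients are the binary digits of $i$. Put $M=\lceil(14q^2TNs_T/\kappa)^2\rceil$. Let $Q$ be the standard normal quantile function. For $j\in[M]$, let $z_j$ be a multiple of $1/M$ within $1/M$ of $Q((j-\frac12)/M)$. Numerical integration computes such a number in space $\mathrm{poly}(\log M)$.

A \emph{seed} is an element $\xi$ of $\Xi=[M]^{\mathbb F_q\times\mathbb F_q}$. It generates the vector $g(\xi)$ with coordinates
\begin{equation}\label{eq:noise}
g(\xi)_i=q^{-1/2}\sum_{x\in\mathbb F_q}z_{\xi(x,p_i(x))}.
\end{equation}
Let $\nu_0$ be the law of $g(\xi)$ for a uniform seed, and let $\Omega=\Xi^T$.

\paragraph{The graph.} The node-weighted digraph $H$ has two kinds of nodes.
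\begin{itemize}
\item There is a node $(\omega,v)$ for each $\omega\in\Omega$ and $v\in P$, with arcs to all $(\omega,v')$ such that $v'\prec v$. If $v$ is the $j$th lowest element of $C_i$, its weight is
\[\frac1{|\Omega|}\sum_{k=1}^T\Bigl(s_k\,g(\omega_k)_i-\tfrac12s_k^2(2j-1)\Bigr).\]
\item There is a node $(k,\omega,\omega',v,v')$ whenever $k\in[T]$, the sequences $\omega,\omega'\in\Omega$ share their first $k-1$ seeds, and $v,v'$ lie in the same chain. It has arcs to $(\omega,v)$ and $(\omega',v')$, and weight $s_k^2/(2|\Omega||\Xi|^{T-k+1})$.
\end{itemize}
A set of nodes is \emph{closed} if no arc leaves it. Algorithm~\ref{alg:main} collects the steps. Neither $P$ nor $H$ is ever stored.

\begin{algorithm}[ht]
\caption{$\alg(\Phi,\varepsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\If{$\Phi$ has no model} \Return ``no model'' \EndIf
\State $P\gets$ the poset of Lemma~\ref{l:poset}
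\If{$P=\emptyset$} \Return $0$ \EndIf
\State $C_1,\dots,C_w\gets$ a minimum chain partition of $P$
\State $H\gets$ the digraph built from the scales~\eqref{eq:scales} and the noise~\eqref{eq:noise}
\State $\est\gets$ the maximum weight of a closed set of $H$
\State \Return $\est$
\end{algorithmic}
\end{algorithm}

\subsection{Illustrative Example}

For the counter of Section~\ref{sec:prelim}, $P$ is a single chain of $N=2^n-1$ elements. So $w=1$ and $\cL=\{0,\dots,N\}$. Informally, a good player narrows down its final choice gradually. Once the total noise variance has reached $t$, where $N^{-2}\ll t\ll1$, its guess has squared error about $1/t$. Its payoff is about $\frac12\int_{N^{-2}}^1dt/t=\log N$. The example also shows why we pass to chains. The error caused by the short seed will be proportional to the dimension, which here is $1$ instead of $2^n-1$.

\subsection{Analysis of \alg}

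\subsubsection*{Proof of Correctness}

Let $\mathbf J$ be the all-ones matrix and put $\eta=\kappa^2/T$.

\paragraph{(1) The value under independent noise is large.}

\begin{lemma}\label{l:lower}
$\val(\mathbf I)\ge(1-8\kappa)\ell$.
\end{lemma}

\begin{proof}
Take $a$ uniform in $\cL$ and use the notation of Fact~\ref{f:channel}. The function $e(t)=\E\|a-\hat a_t\|^2$ is nonincreasing, and $e(0)\le N^2$. Let $t_k=s_1^2+\dots+s_k^2$, with $t_0=0$, and set
\[u_k=\hat a_{t_{k-1}},\qquad g_k=(W_{t_k}-W_{t_{k-1}})/s_k.\]
Each $g_k$ is standard Gaussian and independent of $\mathcal F_{t_{k-1}}$. Hence the expectation of~\eqref{eq:pay} for these choices is at most $\val(\mathbf I)$.

Let $\iota=\frac12\int_0^{t_T}e(t)\,dt$ be the mutual information at time $t_T$. Since $B$ is independent of $a$, the linear part of the payoff has expectation
\[\E\ip{a}{W_{t_T}}=\int_0^{t_T}\E\ip{a}{a-\hat a_t}\,dt=2\iota.\]
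For $k\ge2$, monotonicity of $e$ gives
\[s_k^2\,e(t_{k-1})\le(1+\kappa)s_{k-1}^2\,e(t_{k-1})\le(1+\kappa)\int_{t_{k-2}}^{t_{k-1}}e(t)\,dt.\]
Also $s_1^2e(0)\le\kappa^2$. The expected quadratic penalty is therefore at most $(1+\kappa)\iota+\kappa^2/2$, and
\[\val(\mathbf I)\ge(1-\kappa)\iota-\kappa^2/2.\]

By Chebyshev's inequality, rounding each coordinate of $Y_{t_T}/t_T$ recovers $a$ except with probability $4w/t_T\le\kappa^2$. The binary entropy of $\delta$ is at most $2\sqrt\delta$, so Fano's inequality gives $\iota\ge(1-\kappa^2)\ell-2\kappa$. Thus $\val(\mathbf I)\ge(1-2\kappa)\ell-3\kappa$, and~\eqref{eq:width} finishes the proof.
\end{proof}

\paragraph{(2) The value under slightly correlated noise is small.}

\begin{lemma}\label{l:upper}
$\val(\mathbf I+\eta\mathbf J)\le(1+3\kappa)\ell$.
\end{lemma}

\begin{proof}
Write $g_k=\chi_k+\sqrt\eta\,\zeta_k\mathbf 1$, with independent standard Gaussian vectors $\chi_k$ and scalars $\zeta_k$. Fix an optimal strategy, and for $a\in\cL$ put $y_k(a)=s_k(a-u_k)$. Since $\E\ip{u_k}{g_k}=0$,
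\[\val(\mathbf I+\eta\mathbf J)=\E\max_{a\in\cL}\sum_k\Bigl(\ip{y_k(a)}{g_k}-\tfrac12\|y_k(a)\|^2\Bigr).\]
For every $y\in\mathbb R^w$,
\[\sqrt\eta\,\zeta_k\ip y{\mathbf 1}\le\sqrt{\eta w}\,|\zeta_k|\,\|y\|\le\frac\kappa2\|y\|^2+\frac{\eta w\zeta_k^2}{2\kappa}.\]
The value is therefore at most $(1-\kappa)^{-1}\,\E\max_aZ_a+T\eta w/(2\kappa)$, where
\[Z_a=\sum_k\Bigl(\ip{(1-\kappa)y_k(a)}{\chi_k}-\tfrac12\|(1-\kappa)y_k(a)\|^2\Bigr).\]
For each fixed $a$, the vector $y_k(a)$ is determined before $\chi_k$ is drawn. Conditioning on one round at a time gives $\E e^{Z_a}=1$. By Jensen's inequality, $\E\max_aZ_a\le\log\sum_a\E e^{Z_a}=\ell$. The value is thus at most $(1+2\kappa)\ell+\kappa w/2$, and~\eqref{eq:width} applies.
\end{proof}

\paragraph{(3) The value is monotone in the covariance.} The last two lemmas did not use closure under $\vee$ and $\wedge$. The next one does.

\begin{lemma}\label{l:mono}
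If covariance matrices satisfy $\Sigma_{ij}\le\Sigma'_{ij}$ for all $i,j$, then $\val(\Sigma)\le\val(\Sigma')$.
\end{lemma}

\begin{proof}
We first show that every $V_k^\nu$ is convex in $h$, is $N$-Lipschitz in $h$ for the maximum norm, and is jointly supermodular in $(h,u_1,\dots,u_k)$.

The first two properties hold for $V_T^\nu$ because $\|a\|_1\le N$. They are preserved by translation, averaging and maximization.

For the third, note that the expression maximized in $V_T^\nu$ is a sum of functions of one coordinate and of nonnegative multiples of the products $a_ih_i$ and $a_iu_{k,i}$. It is therefore supermodular in $(a,h,u_1,\dots,u_T)$. Translation and averaging preserve supermodularity. So does maximization over a lattice such as $\cL$ or $[0,N]^w$: if $x,x'$ are maximizers for parameter values $z,z'$, use $x\vee x'$ for $z\vee z'$ and $x\wedge x'$ for $z\wedge z'$.

Now let $V:\mathbb R^w\to\mathbb R$ be Lipschitz, convex and supermodular. Let $g,g'$ be independent centred Gaussians with covariances $\Sigma,\Sigma'$. We claim that $\E V(g)\le\E V(g')$. Convolution with a smooth density of small compact support preserves the three properties and approximates $V$ uniformly. So we may assume that $V$ is smooth, with bounded first and second derivatives. Then $\partial_{ii}V\ge0$ by convexity, and $\partial_{ij}V\ge0$ for $i\ne j$ by supermodularity. For $g^t=\sqrt{1-t}\,g+\sqrt t\,g'$ and $0<t<1$, Gaussian integration by parts gives
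\[\frac d{dt}\E V(g^t)=\frac12\sum_{i,j}(\Sigma'_{ij}-\Sigma_{ij})\,\E\,\partial_{ij}V(g^t)\ge0,\]
which proves the claim.

Finally, let $\nu,\nu'$ be the laws of $g,g'$. We have $V_T^\nu=V_T^{\nu'}$. If $V_k^\nu\le V_k^{\nu'}$ pointwise, then for all $h$ and $u=(u_1,\dots,u_k)$,
\[\E V_k^\nu(h+s_kg,u)\le\E V_k^{\nu'}(h+s_kg,u)\le\E V_k^{\nu'}(h+s_kg',u).\]
Maximizing over $u_k$ gives $V_{k-1}^\nu\le V_{k-1}^{\nu'}$, and the lemma follows by induction.
\end{proof}

\paragraph{(4) The short seed suffices.}

\begin{lemma}\label{l:seed}
$|\val(\nu_0)-\ell|\le\varepsilon\ell$.
\end{lemma}

\begin{proof}
In~\eqref{eq:noise}, replace the $q^2$ numbers $z_{\xi(x,y)}$ by independent standard Gaussians. The result is a Gaussian vector $g^*$, whose covariance $\Sigma_{ij}$ is the fraction of points at which $p_i$ and $p_j$ agree. Thus $\Sigma_{ii}=1$, and $0\le\Sigma_{ij}\le b/q\le\eta$ for $i\ne j$. So $\Sigma$ lies entrywise between $\mathbf I$ and $\mathbf I+\eta\mathbf J$. By Lemmas~\ref{l:lower}--\ref{l:mono},
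\[(1-8\kappa)\ell\le\val(\Sigma)\le(1+3\kappa)\ell.\]

To compare $g^*$ with $g(\xi)$, couple $Q(U)$ with $z_{\lceil MU\rceil}$, where $U$ is uniform in $(0,1)$. We bound their expected distance by splitting $(0,1)$ into $M$ equal cells. Chebyshev's inequality gives $Q(1-\frac1{2M})\le\sqrt M$. The contributions of the inner cells telescope to at most $2/\sqrt M$. Each of the two outer cells contributes at most $2/\sqrt M$, by Cauchy--Schwarz. Rounding contributes at most $1/M$. The expected distance is thus at most $7/\sqrt M$, which gives a coupling with $\E\|g^*-g(\xi)\|_\infty\le7q^2/\sqrt M$.

Every $V_k^\nu$ is $N$-Lipschitz in $h$, so backward induction yields
\[|\val(\nu_0)-\val(\Sigma)|\le TNs_T\cdot7q^2/\sqrt M\le\kappa/2\le\kappa\ell.\]
The total error is at most $9\kappa\ell\le\varepsilon\ell$.
\end{proof}

\paragraph{(5) The algorithm returns the value.}

\begin{lemma}\label{l:closure}
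The maximum weight of a closed set of $H$ equals $\val(\nu_0)$.
\end{lemma}

\begin{proof}
Letting the player see the seeds does not change the value. A strategy then consists of a map $a:\Omega\to\cL$ and guesses $u_k(\omega_1,\dots,\omega_{k-1})$. For a given map $a$, the best guess is the conditional mean of $a$ given the first $k-1$ seeds. For this guess,
\[\E\|a-u_k\|^2=\E\|a(\omega)\|^2-\E\ip{a(\omega)}{a(\omega^{(k)})},\]
where $\omega^{(k)}$ keeps the first $k-1$ seeds of $\omega$ and resamples the others. Hence
\[\val(\nu_0)=\max_{a:\Omega\to\cL}\ \sum_k\E\Bigl[s_k\ip{a(\omega)}{g(\omega_k)}-\tfrac12s_k^2\|a(\omega)\|^2+\tfrac12s_k^2\ip{a(\omega)}{a(\omega^{(k)})}\Bigr].\]
The nodes of the first kind in a closed set specify one down-set for each $\omega$, that is, a map $a$. Since $a_i^2=\sum_{j\le a_i}(2j-1)$, their total weight is the contribution of the first two terms. Nodes of the second kind have positive weight and no incoming arcs. So an optimal closed set contains such a node exactly when it contains its successors. The total weight of these nodes is the contribution of the third term.
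\end{proof}

\subsubsection*{Proof of the Space Bound}

The numbers $T$, $q$, $\log M$ and $\log|\Omega|=Tq^2\log M$ are polynomial in $\log N$ and $1/\varepsilon$. So is the length of the name of a node of $H$. The weights are rationals with a common denominator, and their numerators and denominator have polynomially many bits. Thus $H$, with its weights scaled to integers and written in unary, can be produced in small space.

The closure problem is a minimum cut problem~\cite{Pic76}. We solve it by matching. Make $|c|$ copies of each node of weight $c$. Put the copies of positive nodes on the left and those of negative nodes on the right. Join a left copy to a right copy if the node of the first reaches the node of the second in $H$. Define the \emph{deficiency} of a set of left copies as its size minus the size of its neighbourhood.

The left copies of a closed set have deficiency at least its weight. Conversely, the nodes reachable from a set of left copies form a closed set whose weight is at least the deficiency. So the maximum weight equals the maximum deficiency. By K\"onig's theorem, this is the number of left copies minus the size of a maximum matching, which Fact~\ref{f:match} provides in small space.

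Together with Lemmas~\ref{l:seed} and~\ref{l:closure}, this proves Theorem~\ref{th:down}. \qed

\section{The Dichotomy}\label{sec:dich}

Throughout this section, $\Gamma$ is as in Theorem~\ref{th:dich}. An \emph{instance} is a finite set of variables with $\Gamma$-constraints and arbitrary unary constraints. A relation is \emph{definable} if it is a projection of the solution set of an instance.

A \emph{gadget} is an instance with two terminal variables and a rational reward for each value of each variable. Its \emph{table} $\phi(a,c)$ is the largest total reward of a solution with terminal values $a,c$, or $-\infty$ if there is no such solution. A definable binary relation gives a gadget with table entries $0$ and $-\infty$. A \emph{pair} is $p=(a,b)\in D^2$ with $a\ne b$, and its reverse is $\bar p=(b,a)$.

\begin{definition}\label{def:frus}
A gadget \emph{links} the pair $(a,b)$ to the pair $(c,d)$ if
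\[\phi(a,c)+\phi(b,d)>\phi(a,d)+\phi(b,c).\]
The link is \emph{soft} if at least one of $\phi(a,d)$ and $\phi(b,c)$ is finite. The language $\Gamma$ is \emph{frustrated} if some gadget softly links a pair to its reverse.
\end{definition}

For example, $\{=,\le\}$ is not frustrated, because all its tables are supermodular. The Boolean language $\{=,\mathrm{NAND}\}$ is frustrated, as the relation NAND itself shows.

\begin{lemma}\label{l:links}
Being linked is a symmetric and transitive relation, and it is preserved by reversing both pairs. The composite of two links can be taken to be soft if either of them is soft.
\end{lemma}

\begin{proof}
Symmetry and reversal are immediate, and they preserve softness. Given a link from $(a,b)$ to $(c,d)$, restrict the terminals to these values. Add terminal rewards so that $\phi(a,c)=\phi(b,d)=0$. Adding $t$ to the reward of $a$ at the first terminal and $-t$ to that of $c$ at the second leaves these two entries unchanged. For suitable $t$ it makes both $\phi(a,d)$ and $\phi(b,c)$ negative, where $-\infty$ counts as negative.

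Join two gadgets normalized in this way at a common terminal. The composite has diagonal entries $0$. Each of its off-diagonal entries is the larger of the corresponding entries of the two gadgets.
\end{proof}

\subsection{Languages That Are Not Frustrated}

Assume in this subsection that $\Gamma$ is not frustrated. For a relation $A$, write $A_u$ and $A_{uv}$ for its projections to one and two coordinates. For a binary relation $R$, write $R(a)=\{c:(a,c)\in R\}$.

\begin{lemma}\label{l:decomp}
If $A$ is definable, then $\sigma\in A$ if and only if $(\sigma_u,\sigma_v)\in A_{uv}$ for all $u,v$. Satisfiability of instances is in $\mathsf{NL}$.
\end{lemma}

\begin{proof}
Suppose that $\sigma\notin A$ passes all these tests. Take a minimal set of coordinates on which $\sigma$ agrees with no member of $A$. It has at least three elements. Fix all but three of them to their values in $\sigma$, and project onto these three. This defines a relation that omits $(a_1,a_2,a_3)$, the restriction of $\sigma$. By minimality, it contains tuples
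\[(b_1,a_2,a_3),\qquad(a_1,b_2,a_3),\qquad(a_1,a_2,b_3),\]
and necessarily $b_i\ne a_i$. Let $p_i=(a_i,b_i)$.

Take the first two coordinates as terminals, and give the third reward $1$ for $a_3$ and $0$ otherwise. Then $\phi(a_1,b_2)=\phi(b_1,a_2)=1$, $\phi(a_1,a_2)=0$ and $\phi(b_1,b_2)\le1$. So $p_1$ is softly linked to $\bar p_2$. In the same way, $\bar p_2$ is linked to $p_3$, and $p_3$ to $\bar p_1$. By Lemma~\ref{l:links}, $\Gamma$ is frustrated, a contradiction.

The second statement follows by the argument of Baker and Pixley~\cite{BP75}. Consider the ternary operations that preserve $\Gamma$ and all unary relations. Their restrictions to the triples with a repeated entry form a definable relation. On any two such triples, one of the three projection operations returns the repeated values. By the first statement, a single operation does so on all of them. Now apply Fact~\ref{f:maj}.
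\end{proof}

\begin{lemma}\label{l:order}
Given an instance with solution set $A\ne\emptyset$, one can compute in small space a linear order $<_u$ on each $A_u$ such that every $A_{uv}$ is closed under coordinatewise minimum and maximum.
\end{lemma}

\begin{proof}
Consider the triples $(u,a,b)$ with $a,b\in A_u$ distinct. Call $(u,a,b)$ and $(v,c,d)$ \emph{adjacent} if $A_{uv}$ contains $(a,c)$ and $(b,d)$ but does not contain both $(a,d)$ and $(b,c)$. The pairs of adjacent triples are linked. A \emph{class} is a connected component of the adjacency graph. Reversing all pairs in a class $\cK$ gives a class $\bar\cK$.

\medskip\noindent\emph{Step 1: no class is its own reverse.}
Suppose that $\cK=\bar\cK$. Each pair occurring in $\cK$ is then linked to its reverse. So it has no soft link at all, since going along such a link and back would make $\Gamma$ frustrated. It follows that, for $(u,a,b)\in\cK$ and every definable binary relation $R$,
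\begin{equation}\label{eq:rigid}
R(a)\text{ and }R(b)\text{ are equal or disjoint.}
\end{equation}
Indeed, if $c\in R(a)\cap R(b)$ and, say, $e\in R(a)\setminus R(b)$, then $R$ softly links $(a,b)$ to $(e,c)$.

Define the \emph{support} $S(u,a,b)$ as the set of variables $t$ for which $A_{ut}(a)$ and $A_{ut}(b)$ are disjoint. It contains $u$. We claim that adjacent triples $(u,a,b),(v,c,d)\in\cK$ have the same support. By~\eqref{eq:rigid}, $u\in S(v,c,d)$.

Suppose that $t\in S(u,a,b)\setminus S(v,c,d)$. Choose $\sigma,\tau\in A$ whose values on $(u,v)$ are $(a,c)$ and $(b,d)$ respectively. By~\eqref{eq:rigid} we have $A_{vt}(c)=A_{vt}(d)$, so some $\pi\in A$ has $(\pi_v,\pi_t)=(d,\sigma_t)$. Let $R$ be the projection onto $(v,t)$ of the solutions whose value at $u$ lies in $\{a,b,\pi_u\}$. Then $\sigma_t\in R(c)\cap R(d)$, so $R(c)=R(d)$, and this set contains $\tau_t$. Hence some $\pi'\in A$ has $(\pi'_v,\pi'_t)=(c,\tau_t)$ and $\pi'_u\in\{a,b,\pi_u\}$. Both $b$ and $\pi_u$ lie in $A_{vu}(d)$, which is disjoint from $A_{vu}(c)$. So $\pi'_u=a$. But then $\tau_t\in A_{ut}(a)\cap A_{ut}(b)$, contrary to the choice of $t$. This proves the claim.

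All triples of $\cK$ thus have a common support $S$, which contains all their variables. By the definition of support, for $\sigma,\tau\in A$ and $t\in S$,
\begin{equation}\label{eq:transfer}
(u,\sigma_u,\tau_u)\in\cK\quad\Longrightarrow\quad(t,\sigma_t,\tau_t)\in\cK .
\end{equation}
Take a path $(u_i,a_i,b_i)$, $0\le i\le k$, in $\cK$ from $(u,a,b)$ to $(u,b,a)$. Fix $\tau\in A$ with $\tau_u=b$. We show by induction that $(u_i,a_i,\tau_{u_i})\in\cK$. This holds for $i=0$. For the step, apply~\eqref{eq:transfer} to a solution $\sigma$ with values $(a_i,a_{i+1})$ on $(u_i,u_{i+1})$. For $i=k$ we obtain $(u,b,b)\in\cK$, which is impossible.

\medskip\noindent\emph{Step 2: the orientation.}
Number the variables and the labels. Of each two classes $\cK,\bar\cK$, select the one that contains the lexicographically least triple of $\cK\cup\bar\cK$. Write $a<_ub$ if $(u,a,b)$ lies in a selected class. By Step~1, exactly one of $a<_ub$ and $b<_ua$ holds for distinct $a,b\in A_u$. The projections are computable in small space by Lemma~\ref{l:decomp}, and the classes by reachability. So this rule can be evaluated in small space.

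Adjacent triples are selected together. This gives the exchange rule
\begin{equation}\label{eq:exch}
(a,c),(b,d)\in A_{uv},\quad a<_ub,\quad d\le_vc\qquad\Longrightarrow\qquad(a,d),(b,c)\in A_{uv}.
\end{equation}
It implies the required closure once each $<_u$ is known to be transitive.

\medskip\noindent\emph{Step 3: transitivity.}
Call $(a,b,c)$ a \emph{cycle at $u$} if $a<_ub<_uc<_ua$. We claim that if $\sigma\in A$ and $(a,b,\sigma_u)$ is a cycle at $u$, then $(a',b',\sigma_v)$ is a cycle at $v$ for every $(v,a',b')$ in the class of $(u,a,b)$.

It suffices to treat adjacent triples. Put $c=\sigma_u$ and $c'=\sigma_v$, and note that $a'<_vb'$. If $(c,b')\in A_{uv}$, then~\eqref{eq:exch} applied with $(a,a')$ gives $(c,a'),(a,b')\in A_{uv}$. If $(c,a')\in A_{uv}$, then~\eqref{eq:exch} applied with $(b,b')$ gives $(b,a'),(c,b')\in A_{uv}$. Either assumption thus puts both $(a,b')$ and $(b,a')$ in $A_{uv}$, contrary to adjacency. So neither holds. Now apply~\eqref{eq:exch} with $(c,c')$. If $c'\le_vb'$ we would get $(c,b')\in A_{uv}$, and if $a'\le_vc'$ we would get $(c,a')\in A_{uv}$. Hence $b'<_vc'<_va'$, as claimed.

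Suppose that a cycle exists. Let $u$ be the least-numbered variable that has one, and let $a$ be the least-numbered label on a cycle at $u$, say $(a,b,c)$. Choose $\sigma\in A$ with $\sigma_u=b$. The class $\cK$ of $(u,c,a)$ is selected, and by the claim each of its triples forms a cycle with the corresponding value of $\sigma$. Since $(u,a,c)\in\bar\cK$, the choice of $u$ and $a$ shows that the least triple of $\cK\cup\bar\cK$ has the form $(u,a,e)$. It lies in $\cK$, by the selection rule. So $(a,e,b)$ is a cycle at $u$. This gives $b<_ua$, a contradiction. A tournament without cycles of length three is transitive.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:dich}(a)]
Expand~\eqref{eq:gspec} into an instance with one variable for each input $u$. Allow a label at $u$ if some payload makes $F$ true. Let $A$ be the solution set. Use Lemma~\ref{l:decomp} to test whether $A$ is empty. If it is not, obtain the orders of Lemma~\ref{l:order}.

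At each $u$, list the outputs that satisfy $F$ and have a label in $A_u$. Sort them by label according to $<_u$, and then by payload. Replace each output by its rank in this list. For all $u,v$, require that the two ranks are valid and that their labels form a tuple of $A_{uv}$. The label is a monotone function of the rank, so these constraints are closed under minimum and maximum. They can be evaluated in polynomial space. By Lemma~\ref{l:decomp}, their models are in bijection with those of~\eqref{eq:gspec}. Now run \alg.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of \PS-hardness in Theorems~\ref{th:lattice} and~\ref{th:dich}(a)]
Take a clocked deterministic polynomial-space machine that, from every configuration, reaches one of two halting configurations, one accepting and one rejecting. Let the inputs of $f$ be its configurations. Require each configuration to have the same label as its successor. Fix the accepting label to $1$ and the rejecting label to $0$. This determines all labels.

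Allow two payloads at the initial configuration if its label is $1$, and one payload in every other case. Then $\ell=\log2$ if the machine accepts and $\ell=0$ otherwise. Any approximation with $\varepsilon<1$ separates these cases. The specification uses only equality. It is also a lattice specification when the label is stored in the most significant bits of the output.
\end{proof}

Fixing the initial label to $1$ in this construction shows that the existence of a model is \PS-hard as well.

\begin{proof}[Proof of Theorem~\ref{th:dich}(b)]
\emph{A cut gadget.} Take a gadget that softly links $(a,b)$ to $(b,a)$, and restrict its terminals to $\{a,b\}$. Then $\phi(a,b)+\phi(b,a)>\phi(a,a)+\phi(b,b)$, and we may assume that $\phi(a,a)$ is finite.

Suppose that $\phi(b,b)=-\infty$. Add terminal rewards to make the other three entries equal. Join three copies in a path, and give the two inner terminals an additional reward $1$ for $b$. Up to an additive constant, the new table is $0$ at $(b,b)$ and $1$ elsewhere. So in every case we obtain a finite table that satisfies the same strict inequality.

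Such a table is a positive multiple of $[x\ne x']$ plus functions of the individual terminals. Cancel those functions, then scale and shift the rewards. We obtain a gadget with some number $k$ of variables, nonnegative integer rewards, and table $C+\Delta[x\ne x']$ on $\{a,b\}^2$, where $C\ge0$ and $\Delta\ge1$.

\emph{A graph.} Take the 3-CNF of Fact~\ref{f:pcp}, with $J$ clauses, and apply the textbook reduction to maximum cut. Introduce a global variable $o$, which stands for false. Replace a clause $l_1\vee l_2\vee l_3$ by the two not-all-equal constraints on $(l_1,l_2,z)$ and $(\neg z,l_3,o)$, where $z$ is fresh. Represent each constraint by a triangle on fresh vertices. Attach each corner to its variable by a path of length two if the literal is positive, and by two parallel edges if it is negative.

Each clause contributes $18$ edges, of which at most $16$ can be cut. Given the sides of the original variables and of $o$, the value $16$ is attainable exactly when the clause is satisfied. So the maximum cut $\mathrm{OPT}$ equals $16J$ for yes-instances and is at most $(16-\gamma)J$ for no-instances. By first repeating all clauses equally often, we may assume that there are at most $18J$ vertices.

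\emph{The specification.} Use one input of $f$ for each vertex, with label in $\{a,b\}$ and payload zero. For each edge, use $k$ further inputs that carry a copy of the gadget, and tie its terminals to the endpoints by equality. Let $\Lambda\ge36(k+1)\log_2|D|/\gamma$ be a fixed integer. When a gadget variable takes a label of reward $\rho$, let its first $\Lambda\rho$ payload bits be free and the others zero. Fix $f$ on all unused inputs. The circuits $F$ and $G_R$ can be built in polynomial time, and the specification always has a model.

A feasible labelling of total reward $\rho$ extends to exactly $2^{\Lambda\rho}$ models. There are at most $|D|^{18J(k+1)}$ labellings, and the largest total reward is $18JC+\Delta\,\mathrm{OPT}$. The number $Z$ of models therefore satisfies
\[\Lambda(18JC+\Delta\,\mathrm{OPT})\le\log_2Z\le\Lambda(18JC+\Delta\,\mathrm{OPT})+\Lambda\gamma J/2 .\]
So $\log_2Z/(\Lambda J)$ is at least $18C+16\Delta$ for yes-instances, and at most $18C+16\Delta-\gamma/2$ for no-instances. These two constants depend only on $\Gamma$. An approximation with a small enough $\varepsilon_\Gamma$ separates the two cases.
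\end{proof}

\section{Conclusion}\label{sec:concl}

For lattice specifications, approximating the log-count has the same complexity as deciding whether a model exists. Among the extensions of Skolem specifications in Theorem~\ref{th:dich}, lattice structure accounts for every case that can be approximated in polynomial space, unless $\PS=\NE$.

These results concern complexity. The space bound is a polynomial of high degree, and we have not implemented the algorithm. The guarantee is on the logarithm of the count, so it does not yield an FPRAS for \#BIS. It would be useful to know whether the optimization in Lemma~\ref{l:closure} can be carried out effectively by symbolic methods, and which restrictions on the circuits $G_R$ bring the problem back within reach of a SAT oracle.

\begin{thebibliography}{99}\small
\bibitem{AB09} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
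\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem{BFL91} L.~Babai, L.~Fortnow, and C.~Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Computational Complexity}, 1991.
\bibitem{BP75} K.~Baker and A.~Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.}, 1975.
\bibitem{BS07} A.~Barvinok and A.~Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel J. Math.}, 2007.
\bibitem{BD98} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.}, 1998.
\bibitem{CDG15} X.~Chen, M.~Dyer, L.~A. Goldberg, M.~Jerrum, P.~Lu, C.~McQuillan, and D.~Richerby. The complexity of approximating conservative counting CSPs. \emph{J. Comput. Syst. Sci.}, 2015.
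\bibitem{CCJ08} D.~Cohen, M.~Cooper, and P.~Jeavons. Generalising submodularity and Horn clauses: Tractable optimization problems defined by tournament pair multimorphisms. \emph{Theor. Comput. Sci.}, 2008.
\bibitem{DK08} V.~Dalmau and A.~Krokhin. Majority constraints have bounded pathwidth duality. \emph{European J. Combin.}, 2008.
\bibitem{Dun70} T.~Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 1970.
\bibitem{DGGJ04} M.~Dyer, L.~A. Goldberg, C.~Greenhill, and M.~Jerrum. The relative complexity of approximate counting problems. \emph{Algorithmica}, 2004.
\bibitem{DGJ10} M.~Dyer, L.~A. Goldberg, and M.~Jerrum. An approximation trichotomy for Boolean \#CSP. \emph{J. Comput. Syst. Sci.}, 2010.
\bibitem{Eld20} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
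\bibitem{FGT16} S.~Fenner, R.~Gurjar, and T.~Thierauf. Bipartite perfect matching is in quasi-NC. In \emph{Proc. of STOC}, 2016.
\bibitem{FKK72} M.~Fujisaki, G.~Kallianpur, and H.~Kunita. Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.}, 1972.
\bibitem{FCJST25} L.-H. Fung, C.~Cheng, J.-H.~R. Jiang, F.~Slivovsky, and T.~Tan. Model counting for dependency quantified Boolean formulas. arXiv:2511.07337, 2025.
\bibitem{FT23} L.-H. Fung and T.~Tan. On the complexity of $k$-DQBF. In \emph{Proc. of SAT}, 2023.
\bibitem{HJ12} T.~Hazan and T.~Jaakkola. On the partition function and random maximum a-posteriori perturbations. In \emph{Proc. of ICML}, 2012.
\bibitem{KZ13} V.~Kolmogorov and S.~\v{Z}ivn\'y. The complexity of conservative valued CSPs. \emph{J. ACM}, 2013.
\bibitem{LY26} J.~Liu and Y.~Yin. Approximating \#BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.
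\bibitem{Mul01} A.~M\"uller. Stochastic ordering of multivariate normal distributions. \emph{Ann. Inst. Statist. Math.}, 2001.
\bibitem{NW94} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.}, 1994.
\bibitem{Pic76} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science}, 1976.
\bibitem{PMS23} A.~Plank, S.~M\"ohle, and M.~Seidl. Enumerative level-2 solution counting for quantified Boolean formulas. In \emph{Proc. of CP}, 2023.
\bibitem{SJM24} A.~Shaw, B.~Juba, and K.~S. Meel. An approximate Skolem function counter. In \emph{Proc. of AAAI}, 2024. arXiv:2312.12026.
\bibitem{Sle62} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.}, 1962.
\bibitem{Tak10} R.~Takhanov. A dichotomy theorem for the general minimum cost homomorphism problem. In \emph{Proc. of STACS}, 2010.
\bibitem{Top78} D.~Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 1978.
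\end{thebibliography}
\end{document}
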